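\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{examplecont}{Example 1 (continued)}
\newcommand{\op}{\bm}
\newcommand{\cS}{\mathcal S}
\newcommand{\cK}{\mathcal K}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\fF}{\mathfrak F}
\newcommand{\E}{\mathbb E}
\newcommand{\Pss}{\Pi_{\mathtt{ss}}}
\newcommand{\ipm}{\mathtt{IPM}}
\newcommand{\mmd}{\mathtt{MMD}}
\newcommand{\rad}{\mathtt{rad}}
\newcommand{\pair}[1]{\langle #1\rangle}

\title{Optimal Kernels and Sharp Majorization Bounds\\ for Policy Gradient Methods in General MDPs}
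\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Majorization-minimization methods bound the value function of a Markov decision process (MDP) by its linearization plus a penalty on the change of policy. This paper determines how good such a bound can be when the change is measured by a maximum mean discrepancy (MMD) whose kernel may be chosen freely. The state and action spaces are Polish, and the cost may be unbounded. For every spectrally stable policy, every state and every trust region radius, the smallest attainable second-order term is identified up to absolute constants. No integral probability metric of Rademacher type 2 does better than the best MMD. Under a nondegeneracy condition, a quadratic majorization exists if and only if the transition kernel has uniformly bounded (weighted) R\'enyi capacity of order two. Otherwise, the best error at radius $t$ can have any order between $t$ and $t^2$. With $m$ actions, the optimal worst-case constant is of order $m$ for kernels that ignore the cost, and of order $\sqrt m$ for kernels that use it. The latter is attained by a rank-one update of the identity matrix.
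\end{abstract}

\section{Introduction}
Trust region methods replace the value function by its linearization at the current policy, and they control the error through a distance between policies. The classical bounds use total variation \cite{kakade,schulman,achiam}. Gupta and Mahajan \cite{gm} showed that other integral probability metrics (IPMs) can be used, provided that the transition operator maps value functions boundedly into the space that generates the metric. They single out the maximum mean discrepancy, whose square is a quadratic form that can be estimated from samples. For finite MDPs, this gives one algorithm for each positive definite matrix $R$, and they suggest tuning $R$ or updating it during training.

We ask how much the choice of kernel can achieve. Given an MDP and a policy, how small can the linearization error over an MMD trust region be made? In particular, is there any bounded kernel for which the error is quadratic in the radius?

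The known Hilbert space bounds are upper bounds for a prescribed norm. With $m$ actions and costs in $[0,1]$, the value function is $2\gamma m/(1-\gamma)^3$-smooth in the Euclidean norm \cite{agarwal}. The occupancy-weighted Euclidean bound in \cite{sherman} is also linear in $m$. For Polish action spaces, \cite{lascu} uses the $L^2$ distance between policy densities, which is unbounded and excludes policies without a density. The condition in \cite{gm} is shown there only to be sufficient. We are not aware of an earlier lower bound that holds for all kernels.

\subsection{Motivating Models}
The question has different answers in three familiar settings.

\paragraph{Large action sets} One would like to tune $R$ so as to remove the factor $m$. In the worst case, it can be reduced to $\sqrt m$ and no further.

\paragraph{Deterministic dynamics} Noise-free simulators with continuous actions are a natural use for a weak metric such as the MMD. At a diffuse policy, however, the error is typically of the same order as the linear term, whatever the kernel.

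\paragraph{Linear-quadratic-Gaussian control} Gaussian noise restores a quadratic bound when the actions are bounded. It need not do so when the feasible actions grow linearly with the state.

\subsection{Contributions}
Let $B_\pi(\pi')$ be the second-order term in the policy difference lemma. Our main result, Theorem~\ref{thm:main}, states that
\[
\inf_{\text{kernels}}\ \ \sup_{\pi'\text{ within distance }t\text{ of }\pi}|B_\pi(\pi')(s)|\ \asymp\ t\,\Gamma_\pi(s,t),\qquad 0<t\le1,
\]
with absolute constants and with no continuity, density or nondegeneracy hypothesis. The functional $\Gamma_\pi(s,t)$ measures how well the discounted state distributions that follow the actions at $s$ can be approximated by measures with square integrable densities against one reference measure. The lower bound covers every IPM of Rademacher type 2, even one chosen with full knowledge of the MDP, the policy and the radius.

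We deduce a necessary and sufficient condition for a quadratic majorization, and we find the best order when the condition fails (Theorem~\ref{thm:order}). For nondegenerate MDPs with unrestricted policies, the sufficient condition of \cite{gm} turns out to be necessary, and it is equivalent to a bound on a R\'enyi capacity (Theorem~\ref{thm:capacity}). For finite action sets, we find the optimal dependence on $m$ (Theorem~\ref{thm:finite}).

The main tool is a factorization theorem at a fixed scale (Theorem~\ref{thm:channel}). Its limit as $t\downarrow0$ is a form of the classical factorization theory of Grothendieck, Pietsch and Maurey, and the Jarchow--Pe\l czy\'nski theorem on weakly compact operators is a qualitative relative; see \cite{djt}. That theory was used in \cite{scholpple} to decide which function spaces lie in a reproducing kernel Hilbert space, and in \cite{junge} to describe channel capacities. Limits on controlling Wasserstein distances by an MMD appear in \cite{vayer}. A trust region, however, provides information at only one radius and only about probability measures. We handle both restrictions by resampling the policy with a Poisson process whose intensity is selected by a minimax argument.

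\subsection{Notation}
The probability measures on $\mathcal X$ are denoted by $\cP(\mathcal X)$. For a signed measure $\mu$, we write $\pair{f,\mu}=\int f\,d\mu$ and $\|\mu\|=|\mu|(\mathcal X)$. Policies and model data are Borel measurable. For auxiliary functions, ``measurable'' means universally measurable \cite[Chapter 7]{bs}. We set $0/0=0$.

\subsection{Organization}
Section~\ref{sec:background} introduces the metrics and the functional $\Gamma$, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:channel} solves it for a single channel. Section~\ref{sec:main} transfers the solution to MDPs, and Section~\ref{sec:consequences} draws the consequences for majorization. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Technical Background}\label{sec:background}
Throughout this section, $\cS$ is a Polish space and $\cU$ is a Borel subset of a Polish space. Later, $\cU$ will be the set of feasible actions at a state.

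\subsection{Integral Probability Metrics of Type 2}
A generator is a countable class $\fF$ of measurable functions on $\cU$. It defines
\[
\|\mu\|_\fF=\sup_{f\in\fF}|\pair{f,\mu}|,\qquad \ipm_\fF(p,p')=\|p'-p\|_\fF;
\]
see \cite{muller}. We do not require $\fF$ to separate measures.

\begin{definition}[Type 2 Generator]
A generator $\fF$ has type 2 if
\[
\E\Big\|\sum_{i=1}^n\varepsilon_i\lambda_i\delta_{a_i}\Big\|_\fF\le\Big(\sum_{i=1}^n\lambda_i^2\Big)^{1/2}
\]
for all $n$, all $a_i\in\cU$ and all $\lambda_i\in\mathbb R$, where the $\varepsilon_i$ are independent uniform signs.
\end{definition}

The case $n=1$ gives $|f|\le1$ for all $f\in\fF$, so $\ipm_\fF\le2$. Some normalization of this kind is needed, since rescaling the metric rescales the trust region.

A \emph{normalized kernel} is a function $k(a,a')=\pair{\phi(a),\phi(a')}_H$, where $\phi$ is a measurable map into the unit ball of a separable Hilbert space $H$. The distance $\mmd_k(p,p')=\|\int\phi\,d(p'-p)\|_H$ is the IPM generated by the functions $\pair{y,\phi(\cdot)}_H$, with $y$ in a countable dense subset of the unit ball. Expanding the square shows that this generator has type 2. By Dudley's entropy bound \cite{vdvw}, so does every uniformly bounded VC class after division by a constant. This includes the Kolmogorov metric.

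\subsection{Channels and Their Radius}
A \emph{channel} is a measurable family $N=(N_a)_{a\in\cU}$ of signed measures on $\cS$ such that $\|N\|_\infty:=\sup_a\|N_a\|<\infty$. We write $\mu N=\int N_a\,\mu(da)$.

\begin{definition}[Radius]
The radius $\rad(N)\in[0,\infty]$ is the infimum of all $r$ for which some $\nu\in\cP(\cS)$ satisfies
\begin{equation}\label{eq:rad}
|\pair{f,N_a}|\le r\|f\|_{L^2(\nu)}\quad\text{for all }a\in\cU\text{ and all bounded measurable }f.
\end{equation}
For $p\in\cP(\cU)$, the essential radius $\rad_p(N)$ is defined in the same way, except that a $p$-null set of points $a$ may be excluded.
\end{definition}

Condition \eqref{eq:rad} says that $N_a\ll\nu$ and $\|dN_a/d\nu\|_{L^2(\nu)}\le r$. In particular, $\|N\|_\infty\le\rad(N)$. If the $N_a$ are probability measures, then $2\log\rad(N)$ is the R\'enyi radius, or capacity, of order two \cite{csiszar}.

The next quantity is modeled on Peetre's $K$-functional \cite{bl}. For $t>0$, let
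\begin{equation}\label{eq:Gamma}
\Gamma(N,p,t)=t\|N\|_\infty+\inf_G\Big\{t\,\rad(G)+\int\|N_a-G_a\|\,p(da)\Big\},
\end{equation}
where $G$ ranges over all channels.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item The function $\Gamma(N,p,t)$ is nondecreasing in $t$, and $\Gamma(N,p,t)/t$ increases to $\|N\|_\infty+\rad_p(N)$ as $t\downarrow0$.
\item Let $T$ be a signed kernel on $\cS$ with $\sup_x\|T(x,\cdot)\|\le C$. Then $\rad_p(NT)\le C\,\rad_p(N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
We use the operator formulation of \cite{gm}. The state space $\cS$ and the action space $\mathcal A$ are Polish. The feasible pairs form a Borel set $\cK$ with sections $\cK(s)$. The transition kernel is $P$, the cost is $c$, and the discount factor is $\gamma\in(0,1)$. The set $\Pi$ consists of all randomized stationary policies. For a Borel weight $w\ge1$, let $\mathcal F_\cS$ be the space of Borel functions with $\|v\|_w=\sup_s|v(s)|/w(s)<\infty$. Define
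\[
[\op Pv](s,a)=\int v(x)P(dx|s,a),\qquad[\op\pi q](s)=\int q(s,a)\pi(da|s),\qquad\op P_\pi=\op\pi\op P.
\]
The following assumption is in force throughout. It does not make the Bellman operator a contraction.

\begin{assumption}[Growth]\label{assm:growth}
There is $\kappa\ge1$ such that $|c(s,a)|\le\kappa w(s)$ and $\gamma[\op Pw](s,a)\le\kappa w(s)$ on $\cK$.
\end{assumption}

A policy is \emph{spectrally stable}, written $\pi\in\Pss$, if $\gamma\op P_\pi$ has spectral radius less than one on $\mathcal F_\cS$. For such a policy, let
\[
\op\sigma_\pi=\sum_{n\ge0}\gamma^n\op P_\pi^n,\quad v_\pi=\op\sigma_\pi\op\pi c,\quad q_\pi=c+\gamma\op Pv_\pi,\quad A_\pi=q_\pi-v_\pi.
\]
With $\op\Delta=\op\pi'-\op\pi$, the first-order and second-order terms at $\pi$ are
\[
L_\pi(\pi')=\op\sigma_\pi\op\Delta q_\pi,\qquad B_\pi(\pi')=\gamma\op\Delta\op P\op\sigma_\pi\op\Delta q_\pi.
\]
Note that $\op\Delta q_\pi=\op\pi'A_\pi$. We use the policy difference lemma in the following form.

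\begin{lemma}[Policy Difference Lemma \cite{kakade,gm}]\label{lem:pdl}
If $\pi,\pi'\in\Pss$, then
\[
v_{\pi'}-v_\pi=L_\pi(\pi')+\op\sigma_{\pi'}B_\pi(\pi').
\]
\end{lemma}
\begin{proof}
The two Bellman equations give $v_{\pi'}-v_\pi=\op\sigma_{\pi'}\op\Delta q_\pi$. Now substitute the resolvent identity $\op\sigma_{\pi'}=\op\sigma_\pi+\gamma\op\sigma_{\pi'}\op\Delta\op P\op\sigma_\pi$.
\end{proof}

A family $(\fF_s)_{s\in\cS}$ of type 2 generators on the sets $\cK(s)$ defines the \emph{type 2 metric}
\[
D(\pi,\pi')=\sup_{s\in\cS}\ipm_{\fF_s}(\pi(s),\pi'(s)).
\]
We call $D$ an \emph{MMD metric} if each $\fF_s$ comes from a normalized kernel $k_s$. This is the policy metric of \cite{gm}, with the factor $1/w(s)$ absorbed into the generator. Since only a supremum over $s$ is taken, no measurability in $s$ is imposed.

\begin{definition}[Order of a Majorization]
The metric $D$ gives a majorization of order $\eta>1$ at $\pi\in\Pss$ if there is $\beta<\infty$ such that
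\[
v_{\pi'}-v_\pi\le L_\pi(\pi')+\beta\|\op\sigma_{\pi'}\|\,D(\pi,\pi')^\eta\,w\qquad\text{for all }\pi'\in\Pss.
\]
A majorization of order 2 is called quadratic.
\end{definition}

The majorization in \cite{gm} is quadratic in this sense. When $w\equiv1$, the factor $\|\op\sigma_{\pi'}\|$ equals $1/(1-\gamma)$. The error over a trust region of radius $t$ is
\[
\mathcal E_D(t)=\sup\Big\{\frac{[v_{\pi'}-v_\pi-L_\pi(\pi')](s)}{\|\op\sigma_{\pi'}\|\,w(s)}:\ s\in\cS,\ \pi'\in\Pss,\ D(\pi,\pi')\le t\Big\}.
\]
This function is bounded, by Lemma~\ref{lem:pdl} and Assumption~\ref{assm:growth}. Hence $D$ gives order $\eta$ if and only if $\mathcal E_D(t)=O(t^\eta)$ as $t\downarrow0$.

\paragraph{Key questions} We address two questions.
\begin{enumerate}
\item How small can the error at radius $t$ be made by the choice of $D$?
\item Which MDPs admit a quadratic majorization, and what is the best order for the others?
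\end{enumerate}
The following model serves as a running example.

\begin{example}[Additive Noise]\label{ex:noise}
Let $\cS=\mathcal A$ be the circle $\mathbb R/\mathbb Z$ or the cyclic group $\mathbb Z_m$, with uniform distribution $\mathsf u$. The next state is $F(s)+a+\xi$, where $F$ is Borel and $\xi$ has law $\mathsf z$. The cost is a bounded nonconstant function of the action, $w\equiv1$, and $\pi(s)=\mathsf u$ for all $s$.
\end{example}

\section{Controlling a Channel by an Integral Probability Metric}\label{sec:channel}
We first determine how far the output of a channel can move in total variation when its input moves by $t$ in the best metric.

\begin{theorem}\label{thm:channel}
Let $p\in\cP(\cU)$, and let $N$ be a channel with $pN=0$.
\begin{enumerate}
\item For every channel $G$ and every $r>\rad(G)$, there is a normalized kernel $k$ such that
\[
\|p'N\|\le2\int\|N_a-G_a\|\,p(da)+2(\|N\|_\infty+r)\,\mmd_k(p,p')\quad\text{for all }p'\in\cP(\cU).
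\]
\item For every type 2 generator $\fF$ and every $t\in(0,1]$, there is $p'\in\cP(\cU)$ such that
\[
\ipm_\fF(p,p')\le t\quad\text{and}\quad\|p'N\|\ge\Gamma(N,p,t)/70.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Choose $\nu$ as in \eqref{eq:rad} for $G$ and $r$. Put $b(a)=\|N_a-G_a\|$, so that $b\le\|N\|_\infty+r$. The map
\[
\phi(a)=\frac1{\sqrt2}\Big(\frac1r\frac{dG_a}{d\nu},\ \frac{b(a)}{\|N\|_\infty+r}\Big)
\]
takes values in the unit ball of the separable space $L^2(\nu)\oplus\mathbb R$. It is weakly measurable, and hence measurable. Since $p'N=(p'-p)G+(p'-p)(N-G)$, we have
\[
\|p'N\|\le\Big\|\int\frac{dG_a}{d\nu}\,(p'-p)(da)\Big\|_{L^2(\nu)}+\pair{b,p'-p}+2\pair{b,p}.
\]
By the Cauchy--Schwarz inequality, the first two terms add up to at most $2(\|N\|_\infty+r)\,\mmd_k(p,p')$. This proves the first assertion. The second is proved in Appendix~\ref{app:channel}.
\end{proof}

The idea behind the second assertion is as follows. A weighted random sample of about $t^{-2}$ actions is within $O(t)$ of $p$ in every IPM of type 2. If the metric controls the channel, then all such sampling schemes nearly reproduce the output of $p$, as a random codebook does in channel resolvability \cite{hv}. A minimax argument turns this information into a single good channel $G$ in \eqref{eq:Gamma}.

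\section{Sharp Bounds on the Second-Order Term}\label{sec:main}
Fix $\pi\in\Pss$. We attach a channel to each state. Let
\[
\omega(s)=\sup_{a\in\cK(s)}|A_\pi(s,a)|.
\]
This function is measurable \cite[Proposition 7.47]{bs} and is at most a multiple of $w$.

\begin{definition}[Successor Channel]
The successor channel $N^s=(N^s_a)_{a\in\cK(s)}$ is given by
\[
\pair{f,N^s_a}=\gamma[\op P\op\sigma_\pi(\omega f)](s,a)-\gamma[\op P_\pi\op\sigma_\pi(\omega f)](s).
\]
We set $\tau(s)=\|N^s\|_\infty$ and $\Gamma_\pi(s,t)=\Gamma(N^s,\pi(s),t)$. Their weighted suprema are
\[
\bar\tau=\sup_s\frac{\tau(s)}{w(s)},\qquad\Gamma_\pi(t)=\sup_s\frac{\Gamma_\pi(s,t)}{w(s)}.
\]
\end{definition}

Thus $N^s_a$ is the change in the discounted distribution of future states caused by the action $a$, with each state weighted by how much the choice of action matters there. We have $\pi(s)N^s=0$, and Assumption~\ref{assm:growth} gives $\bar\tau\le2\kappa\|\op\sigma_\pi\|\|\omega\|_w<\infty$. By the definitions,
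\begin{equation}\label{eq:B}
B_\pi(\pi')(s)=\pair{f_{\pi'},\pi'(s)N^s},\qquad\text{where }f_{\pi'}=\frac{\op\pi'A_\pi}{\omega}\in[-1,1].
\end{equation}
Over a total variation trust region of radius $t$, this is at most $t^2\tau(s)$, which is the classical bound. The next theorem gives its counterpart for the best kernel.

\begin{theorem}\label{thm:main}
Let $\pi\in\Pss$ and $t\in(0,1]$.
\begin{enumerate}
\item There is an MMD metric $D$ such that $|B_\pi(\pi')(s)|\le5t\,\Gamma_\pi(s,t)$ for all $s\in\cS$ and all $\pi'\in\Pi$ with $D(\pi,\pi')\le t$.
\item For every type 2 metric $D$ and every $s\in\cS$, there is $\pi'\in\Pi$ with $D(\pi,\pi')\le t$ and
\[
B_\pi(\pi')\ge\frac{t\,\Gamma_\pi(s,t)}{2240}\,\mathbf 1_{\{s\}}-2t^2\tau\qquad\text{on }\cS.
\]
\item For every type 2 metric $D$ and every $s\in\cS$,
\[
\sup\{|B_\pi(\pi')(s)|:\ \pi'\in\Pi,\ D(\pi,\pi')\le t\}\ge10^{-6}\,t\,\Gamma_\pi(s,t).
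\]
\end{enumerate}
\end{theorem}
\begin{proof}
For each $s$, take a channel $G^s$ and a number $r_s>\rad(G^s)$. Let $k_s$ be the average of the kernel in Theorem~\ref{thm:channel}(1) and the rank-one kernel $A_\pi(s,a)A_\pi(s,a')/\omega(s)^2$. The MMD of each of these two kernels is at most $\sqrt2\,\mmd_{k_s}$. Therefore,
\begin{align}
|f_{\pi'}|&\le\sqrt2\,D(\pi,\pi'),\label{eq:upper1}\\
\|\pi'(s)N^s\|&\le2\sqrt2\Big(\int\|N^s_a-G^s_a\|\,\pi(da|s)+(\tau(s)+r_s)\,D(\pi,\pi')\Big).\label{eq:upper2}
\end{align}
If $\Gamma_\pi(s,t)=0$, then $N^s=0$. Otherwise, choose $G^s$ and $r_s$ so that the expression in parentheses is at most $\frac54\Gamma_\pi(s,t)$ when $D(\pi,\pi')\le t$. The first assertion now follows from \eqref{eq:B}. The other two are proved in Appendix~\ref{app:main}.
\end{proof}

The second assertion has a definite sign. This allows us to rule out one-sided bounds on the value function.

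\begin{theorem}\label{thm:value}
Let $\pi\in\Pss$, $t\in(0,1]$ and $\lambda=(2\kappa\|\op\sigma_\pi\|)^{-1}$. Then
\[
\lambda^2\Big(\frac{t\,\Gamma_\pi(t)}{4480\|\op\sigma_\pi\|}-2\bar\tau t^2\Big)\ \le\ \inf_{D\textup{ type 2}}\mathcal E_D(t)\ \le\ \inf_{D\textup{ MMD}}\mathcal E_D(t)\ \le\ 5t\,\Gamma_\pi(t).
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:pdl} and Theorem~\ref{thm:main}(1). For the lower bound, fix $D$ and $s$, and take $\pi'$ from Theorem~\ref{thm:main}(2). This policy need not be stable, so we use $\tilde\pi=\pi+\lambda(\pi'-\pi)$. The function $u=\op\sigma_\pi w$ satisfies $w\le u\le\|\op\sigma_\pi\|w$ and
\[
\gamma\op P_{\tilde\pi}u\le\gamma\op P_\pi u+\lambda\kappa\|\op\sigma_\pi\|w=u-w/2.
\]
Hence $\gamma\op P_{\tilde\pi}$ is a strict contraction in the equivalent norm with weight $u$. It follows that $\tilde\pi\in\Pss$ and $\op\sigma_{\tilde\pi}w\le2u$, so $\|\op\sigma_{\tilde\pi}\|\le2\|\op\sigma_\pi\|$.

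We have $D(\pi,\tilde\pi)\le t$ and $B_\pi(\tilde\pi)=\lambda^2B_\pi(\pi')$. The operator $\op\sigma_{\tilde\pi}$ is positive, and $[\op\sigma_{\tilde\pi}\mathbf 1_{\{s\}}](s)\ge1$. Lemma~\ref{lem:pdl} therefore gives
\[
[v_{\tilde\pi}-v_\pi-L_\pi(\tilde\pi)](s)\ge\lambda^2\Big(\frac{t\,\Gamma_\pi(s,t)}{2240}-2\bar\tau t^2\|\op\sigma_{\tilde\pi}\|w(s)\Big).
\]
Divide by $\|\op\sigma_{\tilde\pi}\|w(s)$ and take the supremum over $s$.
\end{proof}

\begin{examplecont}
Here $v_\pi$ and $\omega>0$ are constant, and $\op\sigma_\pi f-f$ is constant for every $f$. Thus $N^s_a$ is the translate of $\gamma\omega(\mathsf z-\mathsf u)$ by $F(s)+a$. We claim that
\[
\Gamma_\pi(s,t)=\gamma\omega\big(t\|\mathsf z-\mathsf u\|+K(t)\big),\qquad K(t)=\inf_{g\in L^2(\mathsf u)}\big\{t\|g\|_{L^2(\mathsf u)}+\|\mathsf z-\mathsf u-g\mathsf u\|\big\}.
\]
Using the translates of $\gamma\omega g\mathsf u$ as $G$ gives one inequality. For the other, translate each $G_a$ back by $F(s)+a$ and average over $a$. By Jensen's inequality, the average has a density with $L^2(\mathsf u)$ norm at most $\rad(G)$, and its distance from $\gamma\omega(\mathsf z-\mathsf u)$ is at most $\int\|N^s_a-G_a\|\,\mathsf u(da)$. This proves the claim. The Cauchy--Schwarz inequality also gives
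\begin{equation}\label{eq:K}
K(t)\ge\mathsf z(I)-\mathsf u(I)\qquad\text{whenever }\mathsf u(I)\le t^2.
\end{equation}
\end{examplecont}

\section{Existence and Order of Majorizations}\label{sec:consequences}
\subsection{The Best Order at a Given Policy}
Define $\theta_\pi=\liminf_{t\downarrow0}\log\Gamma_\pi(t)/\log t$, with $\theta_\pi=\infty$ if $\Gamma_\pi\equiv0$.

\begin{theorem}\label{thm:order}
Let $\pi\in\Pss$. Each statement below holds both for the class of MMD metrics and for the class of type 2 metrics.
\begin{enumerate}
\item Some metric gives a quadratic majorization at $\pi$ if and only if
\[
\sup_{s\in\cS}\ \rad_{\pi(s)}(N^s)/w(s)<\infty.
\]
\item A single metric gives every order below $1+\theta_\pi$. If $\theta_\pi<1$, then no metric gives an order above $1+\theta_\pi$.
\item Some metric satisfies $\mathcal E_D(t)=o(t)$ if and only if $\Gamma_\pi(t)\to0$ as $t\downarrow0$.
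\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:value}, there is a constant $C$ such that $\Gamma_\pi(t)\le C(\mathcal E_D(t)/t+t)$ for every type 2 metric $D$ and all $t\le1$. This proves the necessity statements in (2) and (3). Together with Lemma~\ref{lem:basic}(1), it also proves necessity in (1).

Suppose that the supremum in (1) is less than $C'$. Take $r_s=C'w(s)$, and let $G^s_a$ equal $N^s_a$ outside a suitable $\pi(s)$-null set and $0$ on it. Then \eqref{eq:upper1} and \eqref{eq:upper2} give $|B_\pi(\pi')|\le4(\bar\tau+C')D(\pi,\pi')^2w$. Lemma~\ref{lem:pdl} completes the proof of (1).

For the remaining claims, let $k^j_s$ and $D_j$ be the kernels and the metric constructed in Theorem~\ref{thm:main}(1) for the radius $2^{-j}$. Define $D$ by the normalized kernels
\[
k_s=\sum_{j\ge0}\frac{k^j_s}{(j+1)(j+2)}.
\]
Then $D_j\le(j+2)D$. The rank-one kernel still has total weight $1/2$, so \eqref{eq:upper1} holds for $D$. For $t\le1/2$, let $j$ be the largest index with $(j+2)t\le2^{-j}$. Applying \eqref{eq:upper2} to $D_j$ gives
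\[
\mathcal E_D(t)\le5t\,\Gamma_\pi(2^{-j}),\qquad\text{where }2^{-j}=O(t\log(1/t)).
\]
This proves sufficiency in (2) and (3).
\end{proof}

For bounded costs, the last statement decides when the Gateaux derivative $L_\pi$ is a Fr\'echet derivative in some MMD metric, since the upper bounds above are two-sided.

\begin{examplecont}
On the circle, the noise determines the answer.
\begin{itemize}
\item By weak compactness in $L^2(\mathsf u)$, we have $K(t)=O(t)$ if and only if $\mathsf z$ has a square integrable density. This is therefore the exact condition for a quadratic majorization.
\item Let $\mathsf z$ have the density $\rho(x)=(1-1/r)x^{-1/r}$ on $(0,1)$, where $1<r<2$. Take $I=(0,t^2)$ in \eqref{eq:K} and $g=\rho\mathbf 1_{I^c}-1$ in the definition of $K$. This gives $K(t)\asymp t^{2-2/r}$, and hence
\[
\inf_D\mathcal E_D(t)\asymp t^{\,3-2/r}\qquad\text{as }t\downarrow0.
\]
Every exponent in $(1,2)$ occurs, although $P$ is continuous in the action in total variation.
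\item If $\mathsf z$ has a singular part, then \eqref{eq:K} gives $\inf_D\mathcal E_D(t)\asymp t$.
\end{itemize}
\end{examplecont}

The last case is typical of deterministic systems.

\begin{corollary}
Suppose that at some state $s$ the next state is a function $F(s,a)$ of the action, and that its law under $\pi(s)$ has no atoms. If $[\op P_\pi\omega](s)>0$, then $\inf_D\mathcal E_D(t)\asymp t$ as $t\downarrow0$, where $D$ ranges over the type 2 metrics.
\end{corollary}
\begin{proof}
A channel $G$ of finite radius is dominated by one probability measure $\nu$. The measures $\nu$ and $\op P_\pi\op\sigma_\pi(s,\cdot)$ have at most countably many atoms. Hence, for $\pi(s)$-almost every $a$, the point $x=F(s,a)$ satisfies $G_a(\{x\})=0$ and $N^s_a(\{x\})\ge\gamma\omega(x)$. It follows that $\Gamma_\pi(s,t)\ge\gamma[\op P_\pi\omega](s)$ for all $t$. Taking $G=0$ gives $\Gamma_\pi(t)\le2\bar\tau$ for $t\le1$. Now apply Theorem~\ref{thm:value}.
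\end{proof}

\subsection{A Criterion in Terms of the Transition Kernel}
When the choice of action matters at every state, the criterion involves only one transition. Define the channel $W^s_a(dx)=w(x)P(dx|s,a)$.

\begin{theorem}\label{thm:capacity}
Suppose that $P(\cdot|s,a)$ is weakly continuous in $a$ for each $s$. Let $\pi\in\Pss$ be such that $\pi(s)$ has full support in $\cK(s)$ for each $s$, and $\omega\ge\delta w$ for some $\delta>0$. The following are equivalent.
\begin{enumerate}
\item[(a)] Some type 2 metric gives a quadratic majorization at $\pi$.
\item[(b)] One MMD metric gives a quadratic majorization at every spectrally stable policy.
\item[(c)] There are normalized kernels $k_s$ and a constant $\kappa_P$ such that
\[
|\pair{[\op Pv](s,\cdot),p'-p}|\le\kappa_P\|v\|_w\,w(s)\,\mmd_{k_s}(p,p')
\]
for all $v\in\mathcal F_\cS$, $s\in\cS$ and $p,p'\in\cP(\cK(s))$.
\item[(d)] $\sup_s\rad(W^s)/w(s)<\infty$.
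\end{enumerate}
The implications \textup{(d)}$\Rightarrow$\textup{(c)}$\Rightarrow$\textup{(b)} require only Assumption~\ref{assm:growth}.
\end{theorem}

Statement (c) is the MMD form of \cite[Assumption 7]{gm} for unrestricted value functions. When $w\equiv1$, statement (d) says that the channels from action to next state have uniformly bounded R\'enyi capacity of order two.

\begin{proof}
(d)$\Rightarrow$(c). Let $\kappa_P$ exceed the supremum, and choose $\nu_s$ as in \eqref{eq:rad} with $r=\kappa_Pw(s)$. By the Cauchy--Schwarz inequality, (c) holds with
\[
k_s(a,a')=\frac1{\kappa_P^2w(s)^2}\int\frac{dW^s_a}{d\nu_s}\,\frac{dW^s_{a'}}{d\nu_s}\,d\nu_s.
\]

(c)$\Rightarrow$(b). This step follows \cite{gm}. Average $k_s$ with the kernel $c(s,a)c(s,a')/(\kappa w(s))^2$, and let $D$ be the resulting metric. For $\tilde\pi\in\Pss$ and $\pi'\in\Pi$,
\[
\|(\op\pi'-\tilde{\op\pi})q_{\tilde\pi}\|_w\le\sqrt2(\kappa+\gamma\kappa_P\|v_{\tilde\pi}\|_w)\,D(\tilde\pi,\pi').
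\]
A second use of (c) shows that $\|B_{\tilde\pi}(\pi')\|_w$ is at most $\sqrt2\gamma\kappa_P\|\op\sigma_{\tilde\pi}\|D(\tilde\pi,\pi')$ times this quantity. Lemma~\ref{lem:pdl} gives (b), and (b) clearly implies (a).

(a)$\Rightarrow$(d). The operator $Tf=(\gamma\omega)^{-1}(wf-\gamma\op P_\pi(wf))$ is a signed kernel of norm at most $(1+\kappa)/(\gamma\delta)$, and $N^s_aT=W^s_a-\pi(s)W^s$. By Theorem~\ref{thm:order}(1) and Lemma~\ref{lem:basic}(2), there are a constant $C$ and probability measures $\nu_s$ such that, for $\pi(s)$-almost every $a$ and all bounded $f$,
\[
|\pair{f,W^s_a}|\le Cw(s)\|f\|_{L^2(\nu_s)}+\pair{|f|,\pi(s)W^s}\le\sqrt2\,(C+\kappa/\gamma)\,w(s)\|f\|_{L^2(\nu'_s)}.
\]
Here $\nu'_s$ is the average of $\nu_s$ and the normalization of $\pi(s)W^s$. If $f=g/w$ with $g$ bounded and continuous, then the left side is continuous in $a$. Since $\pi(s)$ has full support, the resulting bound holds for every $a$. It extends to bounded Borel $g$ by density, and then to all bounded $f$ by truncation. This is (d).
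\end{proof}

\begin{example}[Linear-Quadratic-Gaussian Control]
Let $\cS=\mathbb R$, and let the next state be $s/2+a+\xi$, where $\xi$ has the standard normal density $\varphi$. Take $c=s^2+a^2$, $w=1+s^2$ and $\cK(s)=[-M(s),M(s)]$. Assumption~\ref{assm:growth} holds whenever $M^2\le w$.

Suppose that $M\equiv1$. The densities of the $W^s_a$ are bounded by $w(x)\sup_{|a|\le1}\varphi(x-s/2-a)$, whose integral is $O(w(s))$. Taking $\nu_s$ proportional to this function verifies (d), so (b) holds.

Suppose instead that $M=\sqrt w$, and let $\pi(s)$ be uniform on $\cK(s)$. Since $\op P_\pi w=\frac7{12}w+\frac74$, the powers of $\op P_\pi$ are bounded, and $\pi\in\Pss$. The function $q_\pi(s,\cdot)$ is quadratic with leading coefficient at least one, so $\omega\ge w/2$. For large $s>0$, there are at least $M(s)/4$ integers $a$ in $[M(s)/2,M(s)]$. The corresponding intervals $I_a=[s/2+a,s/2+a+1)$ are disjoint and satisfy $W^s_a(I_a)\ge w(s)/12$. Any $\nu$ gives mass at most $4/M(s)$ to one of them. Hence $\rad(W^s)\ge w(s)\sqrt{M(s)}/24$, and no type 2 metric gives a quadratic majorization at $\pi$.

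This does not conflict with the linear-quadratic example in \cite{gm}, which allows only linear policies and quadratic value functions. It shows that such a restriction can be essential.
\end{example}

\subsection{The Choice of Matrix for Finite Action Sets}
With $m$ actions, a normalized kernel is a positive semidefinite matrix $R_s$ whose diagonal entries are at most one. Let $\beta(R)$ be the smallest constant such that $|B_\pi(\pi')|\le\beta(R)D(\pi,\pi')^2$ for all $\pi'$.

\begin{theorem}\label{thm:finite}
Let $|\mathcal A|=m\ge2$, $\cK=\cS\times\mathcal A$, $w\equiv1$ and $0\le c\le1$.
\begin{enumerate}
\item The identity matrix satisfies $\beta(I)\le2\gamma m/(1-\gamma)^2$. The matrices
\[
R_s=\frac12\Big(I+\frac{A_\pi(s,\cdot)A_\pi(s,\cdot)^{\mathsf T}}{\|A_\pi(s,\cdot)\|_\infty^2}\Big)
\]
satisfy $\beta(R)\le4\gamma\sqrt m/(1-\gamma)^2$.
\item Let $\cS=\mathcal A=\mathbb Z_m$, let the next state equal the action, and let $\pi$ be uniform. There is a cost for which every $R$ has $\beta(R)\ge10^{-7}\gamma\sqrt m$. If $m$ is even, then for every $R$ there is a cost for which $\beta(R)\ge\gamma m/4$.
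\end{enumerate}
\end{theorem}
\begin{proof}
We have $\omega\le1/(1-\gamma)$, so $\tau\le2\gamma/(1-\gamma)^2$. Let $d=\sup_s\|\pi'(s)-\pi(s)\|_2$. Then $\|\pi'(s)N^s\|\le\tau(s)\sqrt m\,d$ and $|f_{\pi'}|\le\sqrt m\,d$. For the identity matrix, $d=D(\pi,\pi')$. For the updated matrices, both $d$ and $|f_{\pi'}|$ are at most $\sqrt2D(\pi,\pi')$. The first assertion follows from \eqref{eq:B}.

For the second, take $c=\mathbf 1_{\{a=0\}}$ in Example~\ref{ex:noise}, so that $\omega\ge1/2$. With $t=m^{-1/2}$ and $I=\{0\}$, \eqref{eq:K} gives $\Gamma_\pi(s,t)\ge\gamma/4$. Theorem~\ref{thm:main}(3) then gives the bound of order $\sqrt m$.

Finally, fix $R$ and let $m$ be even. A uniformly random $z\in\{-1,1\}^m$ with zero sum has $\E z_az_{a'}=-1/(m-1)$ for $a\ne a'$. Hence $\E z^{\mathsf T}R_xz\le\frac m{m-1}\operatorname{tr}R_x\le2m$. For each state $x$, choose such a vector $z^x$ with $(z^x)^{\mathsf T}R_xz^x\le2m$, and set
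\[
c(x,a)=\frac{1+z^x_a}2,\qquad\pi'(a|x)=\frac{1+z^0_xz^x_a}m.
\]
Then $D(\pi,\pi')^2\le2/m$, the function $v_\pi$ is constant, and $[\op\pi'A_\pi](x)=z^0_x/2$. Therefore $|B_\pi(\pi')(0)|=\gamma/2$, which gives $\beta(R)\ge\gamma m/4$.
\end{proof}

\begin{remark}
These constants enter the usual guarantee for a majorization-minimization step over a convex policy class containing $\pi$. Let $\rho$ be the initial distribution, let $\Lambda=\beta(R)/(1-\gamma)$, and let $g=-\inf_{\pi'}\pair{L_\pi(\pi'),\rho}$ over the class. Since $D\le2$, minimizing $\pair{L_\pi(\pi'),\rho}+\Lambda D(\pi,\pi')^2$ lowers the cost by at least
\[
\max_{0\le\lambda\le1}(\lambda g-4\Lambda\lambda^2)\ge\min\{g/2,\ g^2/(16\Lambda)\}.
\]
The rank-one update improves the worst case of this guarantee by a factor of order $\sqrt m$. We do not claim that it gives faster iterates on every instance.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
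We determined, up to absolute constants, the smallest second-order term that a bounded kernel can achieve over a trust region in a general MDP. The same quantity is optimal among all integral probability metrics of type 2. The result decides when a quadratic majorization exists and gives the best order when it does not.

The numerical constants have not been optimized. The bounds on the value function in Theorem~\ref{thm:value} differ by factors that depend on $\kappa$ and $\|\op\sigma_\pi\|$, and by a term of order $t^2$. Our single kernel for all radii loses at most a logarithmic factor, and we do not know whether a loss is necessary. The optimal kernels also depend on the model. Learning them from data, and finding the analogous result for structured policy classes, remain open.

\appendix

\section{Proof of Lemma~\ref{lem:basic}}\label{app:basic}
In this appendix and the next, only the Borel structure of $\cS$ matters. By the Borel isomorphism theorem, we may assume that $\cS$ is a compact metric space.

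The monotonicity statements follow from \eqref{eq:Gamma}. Taking $G=N$ outside a null set and $G=0$ on it gives $\Gamma(N,p,t)/t\le\|N\|_\infty+\rad_p(N)$.

Conversely, suppose that the limit is $\|N\|_\infty+r<\infty$. Using $t=1/n$, we find channels $G^n$ with $\int\|N_a-G^n_a\|\,p(da)\to0$ that satisfy \eqref{eq:rad} with constant $r+1/n$ and some measure $\nu_n$. Along a subsequence, $\nu_n$ converges weakly to some $\nu$, and $\|N_a-G^n_a\|\to0$ for almost every $a$. For each such $a$ and every continuous $f$, we obtain $|\pair{f,N_a}|\le r\|f\|_{L^2(\nu)}$. Continuous functions are dense in $L^2(\nu+|N_a|)$, so $\rad_p(N)\le r$.

For the second assertion, suppose that $N_a$ satisfies \eqref{eq:rad}. Then
\[
|\pair{f,N_aT}|^2\le r^2\int(Tf)^2\,d\nu\le r^2C\int f^2\,d(\nu|T|),
\]
and the measure $\nu|T|$ has mass at most $C$. Normalizing it completes the proof.\qed

\section{Proof of Theorem~\ref{thm:channel}(2)}\label{app:channel}
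We need a lower bound on the first absolute moment of a compound Poisson variable. Estimates of this kind are due to Marcus and Rosi\'nski \cite{mr}. We include a proof of the form that we use.

\begin{lemma}\label{lem:poisson}
Let $X$ be the sum of the points of a Poisson process on $\mathbb R$ with finite intensity measure $\Lambda$. If $\E|X|\le b$, then
\[
\int\frac{x^2}{b+|x|}\,\Lambda(dx)\le10b.
\]
\end{lemma}
\begin{proof}
By monotone convergence, we may assume that $b>0$. Let $\chi(u)=\int(1-\cos ux)\,\Lambda(dx)$, so that $|\E e^{iuX}|=e^{-\chi(u)}$. For $0<u\le1/(2b)$,
\[
1-e^{-\chi(u)}\le\E(1-\cos uX)\le ub\le1/2.
\]
Thus $\chi(u)\le\log2$, and concavity of $1-e^{-y}$ gives $\chi(u)\le2\log2\cdot\E(1-\cos uX)$.

Put $J(z)=\int_0^z(1-\cos y)y^{-2}dy$, and recall that $J(\infty)<1.6$. Integrating the last inequality against $u^{-2}du$ over $(0,1/(2b))$ gives
\[
\int|x|\,J\Big(\frac{|x|}{2b}\Big)\Lambda(dx)\le2\log2\cdot J(\infty)\,\E|X|\le2.22\,b.
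\]
Since $1-\cos y\ge y^2/2-y^4/24$, we have $J(z)\ge\frac49\min\{z,2\}$. The integrand is therefore at least $\frac29x^2/(b+|x|)$, and the lemma follows.
\end{proof}

We now prove the theorem. Let
\[
\epsilon=\sup\{\|p'N\|:\ p'\in\cP(\cU),\ \ipm_\fF(p,p')\le t\}.
\]
The choice $p'=p+\frac t2(\delta_a-p)$ gives
\begin{equation}\label{eq:tau}
t\|N\|_\infty\le2\epsilon.
\end{equation}
If $\epsilon=0$, then $N=0$ and there is nothing to prove. Otherwise, it suffices to show that $\Gamma(N,p,t)\le68\epsilon$.

If $p'$ is at distance $d>t$ from $p$, then $p+(t/d)(p'-p)$ is at distance $t$, so $\|p'N\|\le\epsilon d/t$. By homogeneity, every finite positive measure $\mu$ on $\cU$ therefore satisfies
\begin{equation}\label{eq:hom}
\|\mu N\|\le\epsilon\,\mu(\cU)+\frac\epsilon t\,\|\mu-\mu(\cU)p\|_\fF.
\end{equation}

Let $\mathcal H$ be the convex set of bounded measurable functions $h\ge t^2$ on $\cU$ with $\pair{h,p}\le2t^2$. Let $\mathcal L$ be the set of positive measures on $\cS$ of mass at most $5\epsilon$. It is convex, and it is compact and metrizable in the weak topology. For $z>0$, $h\in\mathcal H$ and $\ell\in\mathcal L$, define
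\[
\psi_a(z,\ell)=\int\frac{z\,n_a^2}{l+z|n_a|},\qquad\Psi(h,\ell)=\int\psi_a(h(a),\ell)\,p(da).
\]
Here $l$ and $n_a$ are the densities of $\ell$ and $N_a$ with respect to $\ell+|N_a|$, and the first integral is taken against that measure. Note that $0\le\psi_a\le\|N\|_\infty$.

Fix a refining sequence $(\mathcal C_j)$ of finite partitions that generates the Borel sets of $\cS$. By martingale convergence and bounded convergence,
\begin{equation}\label{eq:partition}
\psi_a(z,\ell)=\lim_{j\to\infty}\sum_{C\in\mathcal C_j}\frac{z\,N_a(C)^2}{\ell(C)+z|N_a(C)|}.
\end{equation}
In particular, the integrand in $\Psi$ is measurable.

\paragraph{Step 1: For every $h\in\mathcal H$, some $\ell\in\mathcal L$ satisfies $\Psi(h,\ell)\le50\epsilon$.}
Let $(a_i)$ be a Poisson process on $\cU$ with the finite intensity $p(da)/h(a)$, and put $\mu=\sum_ih(a_i)\delta_{a_i}$. Then $\E\mu=p$, and $\mu(\cU)$ has variance $\pair{h,p}\le2t^2$.

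Let $\mu'$ be an independent copy of $\mu$. Then $\mu-\mu'$ has the law of $\sum_i\varepsilon_ih(a'_i)\delta_{a'_i}$, where $(a'_i)$ is a Poisson process of twice the intensity and the $\varepsilon_i$ are independent signs. Jensen's inequality and the type 2 property give
\[
\E\|\mu-p\|_\fF\le\E\|\mu-\mu'\|_\fF\le\E\Big(\sum_ih(a'_i)^2\Big)^{1/2}\le\sqrt{2\pair{h,p}}\le2t.
\]
Since $\|p\|_\fF\le1$, it follows that $\E\|\mu-\mu(\cU)p\|_\fF\le(2+\sqrt2)t$. By \eqref{eq:hom}, the measure $\ell(C)=\E\big[|\mu N|(C)\big]$ belongs to $\mathcal L$.

For a Borel set $C$, the variable $X=\mu N(C)=\sum_ih(a_i)N_{a_i}(C)$ is compound Poisson, and $\E|X|\le\ell(C)$. Lemma~\ref{lem:poisson} yields
\[
\int\frac{h(a)N_a(C)^2}{\ell(C)+h(a)|N_a(C)|}\,p(da)\le10\,\ell(C).
\]
Sum over $C\in\mathcal C_j$, and apply \eqref{eq:partition} and Fatou's lemma. This gives $\Psi(h,\ell)\le50\epsilon$.

\paragraph{Step 2: One measure $\ell$ works for all $h$.}
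The function $\psi_a(z,\ell)$ is concave in $z$, so $\Psi$ is concave in $h$. Completing the square, and using the density of $C(\cS)$ in $L^2(\ell+z|N_a|)$, we get
\[
\psi_a(z,\ell)=z\sup_{f\in C(\cS)}\big\{2\pair{f,|N_a|}-\pair{f^2,\ell+z|N_a|}\big\}.
\]
Thus $\psi_a$ is convex and weakly lower semicontinuous in $\ell$. By Fatou's lemma, so is $\Psi$.

The Kneser--Fan minimax theorem \cite{fan} applies to a real function that is convex and lower semicontinuous on a compact convex set in one variable, and concave on a convex set in the other. It gives
\[
\min_{\ell\in\mathcal L}\sup_{h\in\mathcal H}\Psi(h,\ell)=\sup_{h\in\mathcal H}\min_{\ell\in\mathcal L}\Psi(h,\ell)\le50\epsilon.
\]
Fix a minimizer $\ell$, and drop it from the notation for $\psi_a$ and $\Psi$.

\paragraph{Step 3: Choice of $h$.}
The derivative
\[
\psi_a'(z)=\int\frac{l\,n_a^2}{(l+z|n_a|)^2}
\]
is continuous, nonincreasing, and at most $\|N\|_\infty/(4z)$. Put $\vartheta=50\epsilon/t^2$ and
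\[
h(a)=\min\{z\ge t^2:\ \psi_a'(z)\le\vartheta\}.
\]
This function is bounded and measurable. We claim that $h\in\mathcal H$.

If not, then there is $\lambda\in(0,1)$ such that $\tilde h=t^2+\lambda(h-t^2)$ satisfies $\pair{\tilde h,p}=2t^2$, so that $\tilde h\in\mathcal H$. The set $\{h>t^2\}$ has positive measure. For $a$ in this set, $\psi_a'>\vartheta$ on $[t^2,\tilde h(a)]$, and so $\psi_a(\tilde h(a))>\vartheta(\tilde h(a)-t^2)$. Integrating gives $\Psi(\tilde h)>\vartheta t^2=50\epsilon$. This contradicts Step 2 and proves the claim.

\paragraph{Step 4: Construction of $G$.}
Define
\[
G_a=\frac{l}{l+h(a)|n_a|}\,N_a.
\]
This is a channel, because for each Borel set $E$, martingale convergence gives
\[
G_a(E)=\lim_{j\to\infty}\sum_{C\in\mathcal C_j}\frac{\ell(C)\,N_a(E\cap C)}{\ell(C)+h(a)|N_a(C)|}.
\]
We have $G_a\ll\ell$ and $\int(dG_a/d\ell)^2d\ell=\psi_a'(h(a))\le\vartheta$. If $\ell=0$, then $G=0$. Otherwise, use the normalization of $\ell$ in \eqref{eq:rad}. In both cases,
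\[
t\,\rad(G)\le t\sqrt{5\epsilon\vartheta}=\sqrt{250}\,\epsilon\le16\epsilon.
\]
Moreover, $\|N_a-G_a\|=\psi_a(h(a))$, so $\int\|N_a-G_a\|\,p(da)=\Psi(h)\le50\epsilon$. Together with \eqref{eq:tau}, these bounds give $\Gamma(N,p,t)\le68\epsilon$.\qed

\section{Proof of Theorem~\ref{thm:main}(2) and (3)}\label{app:main}
Fix $D$ and $s$, and write $N=N^s$. If $\tau(s)=0$, then $\Gamma_\pi(s,t)=0$ and $\pi'=\pi$ proves both assertions. Assume from now on that $\tau(s)>0$.

\paragraph{Step 1: A family of test policies.}
There is a measurable selector $\bar a(x)\in\cK(x)$ with $|A_\pi(x,\bar a(x))|\ge\omega(x)/2$. Indeed, \cite[Proposition 7.50]{bs} provides a selector that attains the supremum within $1/n$ for each $n$. Where $\omega(x)>0$, use the first $n$ with $2/n\le\omega(x)$, and elsewhere use $n=1$.

Put $e(x)=A_\pi(x,\bar a(x))/\omega(x)$ for $x\ne s$, and $e(s)=0$. For $p\in\cP(\cK(s))$, let
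\[
\alpha(p)=\pair{A_\pi(s,\cdot),p}/\omega(s),\qquad\zeta(p)=pN(\{s\}).
\]
Both are linear in $p$ and vanish at $\pi(s)$. We have $|e|\le1$, and $|e|\ge1/2$ on $\{\omega>0\}\setminus\{s\}$. Since $pN$ is carried by $\{\omega>0\}$,
\begin{equation}\label{eq:e}
\pair{|e|,|pN|}\ge\tfrac12\big(\|pN\|-|\zeta(p)|\big).
\end{equation}

Let $E\subset\cS\setminus\{s\}$ be a Borel set on which $\bar a$ is Borel. Define $\pi'\in\Pi$ by
\[
\pi'(s)=p,\qquad\pi'(x)=\pi(x)+\tfrac t2\mathbf 1_E(x)\big(\delta_{\bar a(x)}-\pi(x)\big)\quad\text{for }x\ne s.
\]
If $\ipm_{\fF_s}(\pi(s),p)\le t$, then $D(\pi,\pi')\le t$. By \eqref{eq:B},
\begin{equation}\label{eq:test}
B_\pi(\pi')(s)=\alpha(p)\zeta(p)+\frac t2\int_Ee\,d(pN).
\end{equation}
For fixed $p$, the selector $\bar a$ is Borel outside a Borel $|pN|$-null set. We may therefore choose $E$, up to a null set, to be either part of a Hahn decomposition of the measure $e\cdot pN$. These two choices give
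\begin{equation}\label{eq:hahn}
\int_Ee\,d(pN)=\tfrac12\big(\pair{e,pN}\pm\pair{|e|,|pN|}\big).
\end{equation}

\paragraph{Step 2: Proof of (2).}
Add to $\fF_s$ the three functions
\[
a\mapsto\alpha(\delta_a),\qquad a\mapsto\zeta(\delta_a)/\tau(s),\qquad a\mapsto\pair{e,N_a}/\tau(s).
\]
Each is bounded by one and has mean zero under $\pi(s)$. A supremum over a union is at most the sum of the suprema, so the enlarged class has type 2 after division by four. Apply Theorem~\ref{thm:channel}(2) to this class with radius $t/4$, and use Lemma~\ref{lem:basic}(1). We obtain $p$ such that $\ipm_{\fF_s}(\pi(s),p)\le t$ and
\[
|\alpha(p)|\le t,\qquad|\zeta(p)|\le t\tau(s),\qquad|\pair{e,pN}|\le t\tau(s),\qquad\|pN\|\ge\frac{\Gamma_\pi(s,t)}{280}.
\]
Take the plus sign in \eqref{eq:hahn}. Then \eqref{eq:e} and \eqref{eq:test} give
\[
B_\pi(\pi')(s)\ge\frac t8\|pN\|-\frac{11}8t^2\tau(s)\ge\frac{t\,\Gamma_\pi(s,t)}{2240}-2t^2\tau(s).
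\]
Moreover, $|f_{\pi'}|\le t$ everywhere, and $\|\pi'(x)N^x\|\le t\tau(x)/2$ for $x\ne s$. Hence $|B_\pi(\pi')(x)|\le t^2\tau(x)/2$ for $x\ne s$. This proves (2).

\paragraph{Step 3: Proof of (3).}
Let $X$ be the supremum in (3), and put $Y=4X/t^2$. For an arbitrary $p$, apply \eqref{eq:test} with $\pi(s)+\frac t2(p-\pi(s))$ in place of $p$. This gives
\[
\Big|\alpha(p)\zeta(p)+\int_Ee\,d(pN)\Big|\le Y
\]
for every admissible $E$. Subtracting the two choices in \eqref{eq:hahn} and using \eqref{eq:e}, we get $\|pN\|\le4Y+|\zeta(p)|$. The choice $E=\emptyset$ gives $|\alpha(p)\zeta(p)|\le Y$.

If $\omega(s)=0$, then $\zeta\equiv0$. Otherwise, $a_0=\bar a(s)$ satisfies $|\alpha(\delta_{a_0})|\ge1/2$, so $|\zeta(\delta_{a_0})|\le2Y$. For any $a$, the measure $p=\frac56\delta_{a_0}+\frac16\delta_a$ has $|\alpha(p)|\ge1/4$, so $|\zeta(p)|\le4Y$. By linearity, $|\zeta(\delta_a)|\le34Y$.

In both cases $\tau(s)\le38Y$, that is, $t^2\tau(s)\le152X$. Assertion (2) now gives
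\[
t\,\Gamma_\pi(s,t)\le2240\,\big(X+2t^2\tau(s)\big)\le2240\cdot305\,X\le10^6X.
\]
This proves (3).\qed

\end{document}
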